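# Secret-Key Generation from Vector Gaussian Identifiers with Noisy Enrollment: Capacity Regions for Two Classes of Compound Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder measures a physical identifier and stores public helper data, from which a decoder with its own measurement recovers a secret key. The channels to the decoder and to an eavesdropper are known only to lie in given sets. Yachongka and Chou determined the trade-off among secret-key, storage, and privacy-leakage rates for a scalar Gaussian identifier enrolled without noise. We determine it for Gaussian identifiers of any dimension and any Gaussian enrollment channel, for both generated and chosen keys, under either of two conditions on the compact uncertainty sets. The first condition is that each set has a worst state, with no degradedness required between the two worst states. It covers all scalar identifiers and all systems with known channels. The second is that some Gaussian channel lies between the two sets, in which case worst states need not exist and the capacity region can be strictly smaller than the intersection of the single-state regions. A four-dimensional example shows that the second condition cannot be weakened to a pairwise comparison of states, because Gaussian test channels can then be strictly suboptimal.

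**Index Terms.** Capacity region, compound channels, key generation, noisy enrollment, privacy leakage, vector Gaussian sources.

## I. Introduction

A device that carries a physical unclonable function (PUF) can be authenticated without storing a key. At enrollment, an encoder measures the PUF response, called the *identifier*, and publishes helper data. At authentication, a decoder measures the identifier again and uses the helper data to recover a key. The key is extracted from the enrollment measurement in the generated-secret (GS) model and is supplied externally in the chosen-secret (CS) model. An eavesdropper, Eve, sees the helper data and a measurement of her own. The key should be long and hidden from Eve, while the helper data should be short and reveal little about the identifier.

### A. Motivations

The encoder often does not know the authentication channels when it forms the helper data. Yachongka and Chou [1] modeled this with compound channels. Their main theorem [1, Th. 1] gives the GS and CS capacity regions for a *scalar* Gaussian identifier that the encoder observes *without noise*. They left noisy enrollment and vector identifiers as open directions.

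Enrollment noise separates privacy leakage from storage, so the trade-off involves three distinct rates. A vector identifier changes the compound problem itself. For a scalar identifier, channels are totally ordered by their power gains. For a vector identifier, different states reveal different directions, and two states need not be comparable.

### B. Related Work

The trade-off between key rate and privacy leakage was formulated in [2], [3]. Noisy enrollment was treated for discrete sources in [4], [5], and for scalar Gaussian sources with an eavesdropper and known channels in [6]. Bounds for discrete compound sources appear in [1], [7].

For vector Gaussian sources, the closest result is due to Watanabe and Oohama [8], who used channel enhancement to find the trade-off between key rate and public communication rate. A water-filling solution for product sources is given in [9], and a private link is added in [10]. These works have known channels and no hidden identifier. Gaussian optimality for key generation with several receivers, without side information at Eve, is studied in [11]. The idea of ordering two uncertainty sets through an intermediate channel comes from the work of Weingarten *et al.* on compound broadcast channels [12].

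Our converse uses the gradient formula of Palomar and Verdú [13], [14]. Integration of Fisher information or minimum mean-square error (MMSE) matrices along paths is an established converse method [15], [16], [17]. The monotonicity in Lemma 3 below is a form of the linear-estimation bound behind the MMSE comparisons in [16], [18].

### C. Main Challenges and Contributions

The converse in [1] reduces all observations to scalars, which is not possible here. Enhancement [8] replaces the decoder by a stronger one, but does not guarantee that the stronger decoder remains degraded with respect to the hidden identifier. Moreover, a converse that treats one pair of states at a time cannot be tight in general, as Example 1 shows.

We work directly with the $n$-letter code and regard its information quantities as functions of the conditional covariance of the enrollment measurement given the side information. We subtract the corresponding function for a Gaussian test channel and change variables. The difference then has an order-reversing gradient, and a single affine function bounds it in the required direction at all relevant states. The contributions are as follows.

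- Theorem 1 gives the GS and CS capacity regions for vector Gaussian identifiers with noisy enrollment, provided that worst states exist or that an intermediate channel exists. The uncertainty sets may be infinite, and the regions are achieved with strong secrecy.
- Corollary 1 gives a closed form for scalar identifiers with noisy enrollment and arbitrary compact uncertainty sets. Its noiseless case is [1, Th. 1].
- Example 1 shows that the saddle-point property found in [1] fails for vector identifiers.
- Theorem 2 shows that the formula of Theorem 1 can fail if one assumes only that each decoder state is better than each state of Eve.

With one pair of states and no privacy constraint, the GS part of Theorem 1 reduces to [8, Th. 1].

### D. Modeling Assumptions

As in [1], the source is i.i.d. over time, the channel states are fixed over a block, and Eve is passive. The enrollment measurement is conditionally independent of the other measurements given the identifier. Neither legitimate terminal knows the states.

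### E. Notation and Paper Organization

Logarithms are natural. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, $[A,B]=\{C:A\preceq C\preceq B\}$, and $\langle A,B\rangle=\operatorname{tr}(AB)$. We often use the fact that $\langle A,B\rangle\ge0$ for $A,B\succeq0$. Total variation distance is denoted by $\mathrm{TV}$.

Section II defines the problem, Section III states the results, and Section IV concludes. The main proofs are in the appendices.

## II. Problem Statement

The identifier $X\in\mathbb R^d$ and the enrollment measurement $\tilde X\in\mathbb R^m$ are zero-mean and jointly Gaussian, with covariance matrices $\Sigma_X\succ0$ and $\Sigma\succ0$. The case $\tilde X=X$ is allowed. In state $(k,l)\in\mathcal K\times\mathcal L$, the decoder and Eve observe

$$Y_k=H_kX+N_Y,\qquad Z_l=\tilde H_lX+N_Z, \tag{1}$$

where $N_Y$ and $N_Z$ are standard Gaussian vectors independent of $(X,\tilde X)$. Each of $\{H_k\}$ and $\{\tilde H_l\}$ is a nonempty compact set of matrices of a fixed size. All variables are repeated i.i.d. $n$ times.

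**Definition 1 (Codes).** A code has finite sets $\mathcal S$ and $\mathcal J$. In the GS model, the encoder maps $\tilde X^n$ to a key $S\in\mathcal S$ and helper data $J\in\mathcal J$. In the CS model, $S$ is uniform on $\mathcal S$ and independent of the sources, and the encoder maps $(\tilde X^n,S)$ to $J$. The encoder may use private randomness. The decoder maps $(Y_k^n,J)$ to $\hat S_k$ by a rule that does not depend on $k$.

**Definition 2 (Capacity regions).** A tuple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies the following for all $k$ and $l$:

$$\mathbb P\{\hat S_k\ne S\}\le\delta, \tag{2}$$

$$H(S)+n\delta\ge\log|\mathcal S|\ge n(R_S-\delta), \tag{3}$$

$$\log|\mathcal J|\le n(R_J+\delta), \tag{4}$$

$$I(S;J,Z_l^n)\le n\delta, \tag{5}$$

$$I(X^n;J|Z_l^n)\le n(R_L+\delta). \tag{6}$$

The sets of achievable tuples in the GS and CS models are denoted by $\mathcal R_{\rm G}$ and $\mathcal R_{\rm C}$.

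The results depend on the channels through the conditional covariances

$$A_k=\operatorname{Cov}(\tilde X|Y_k),\qquad B_l=\operatorname{Cov}(\tilde X|Z_l),\qquad C_0=\operatorname{Cov}(\tilde X|X).$$

The matrices $A_k$ and $B_l$ are positive definite and lie in $[C_0,\Sigma]$, while $C_0$ may be singular.

**Definition 3 (Two classes of uncertainty sets).**

- **(C1)** *Worst states:* there are $k^*$ and $l^*$ such that $A_k\preceq A_{k^*}$ and $B_{l^*}\preceq B_l$ for all $k,l$.
- **(C2)** *Intermediate channel:* there is a matrix $C_*$ such that $A_k\preceq C_*\preceq B_l$ for all $k,l$.

Condition (C1) requires no relation between $A_{k^*}$ and $B_{l^*}$. Condition (C2) requires no relation among the $A_k$ or among the $B_l$.

If $\mathbb E[\tilde X|X]=\Lambda X$, then $A_k=C_0+\Lambda(\Sigma_X^{-1}+H_k^\top H_k)^{-1}\Lambda^\top$, and likewise for $B_l$. Hence (C1) holds if $\{H_k^\top H_k\}$ has a least element and $\{\tilde H_l^\top\tilde H_l\}$ has a greatest element. Similarly, (C2) holds if one matrix lies above every $\tilde H_l^\top\tilde H_l$ and below every $H_k^\top H_k$.

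## III. Main Results

We give inner and outer bounds, show that they meet under (C1) or (C2), and then present two examples.

### A. Inner and Outer Bounds

For a test channel $P_{U|\tilde X}$, with $U-\tilde X-X-(Y_k,Z_l)$, put

$$r_X=I(U;\tilde X|X),\qquad r_Y=\max_kI(U;\tilde X|Y_k),\qquad r_Z=\min_lI(U;\tilde X|Z_l).$$

Define the following subsets of $\mathbb R_+^3$:

$$\mathcal A_{\rm G}(U)=\{R_S\le r_Z-r_Y,\ \ R_J\ge r_Y,\ \ R_L\ge r_Y-r_X\},$$

$$\mathcal A_{\rm C}(U)=\{R_S\le r_Z-r_Y,\ \ R_J\ge r_Z,\ \ R_L\ge r_Y-r_X\}.$$

For $Q\succeq0$, the Gaussian test channel is $U_Q=Q^{1/2}\tilde X+N_U$, with independent standard Gaussian noise $N_U$. If $O$ is one of $X,Y_k,Z_l$ and $C=\operatorname{Cov}(\tilde X|O)$, then $I(U_Q;\tilde X|O)$ equals

$$f(C,Q)=\tfrac12\log\det(I+CQ). \tag{7}$$

**Proposition 1 (Inner bounds).** *Let $U=U_Q$, or let $U$ be binary with $P_{U|\tilde X}\in[1/4,3/4]$. Then $\mathcal A_{\rm G}(U)\subseteq\mathcal R_{\rm G}$ and $\mathcal A_{\rm C}(U)\subseteq\mathcal R_{\rm C}$. The codes can be chosen deterministic and such that*

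$$\sup_l\{\log|\mathcal S|-H(S|J,Z_l^n)\}\le\delta,\qquad I(X^n;J)\le n(R_L+\delta). \tag{8}$$

*Proof.* See Appendix A. The rates are those of [1, Prop. 1] with one coding layer. The proof uses standard quantization and hashing arguments, and is included to cover continuous hidden sources, infinite uncertainty sets, and (8). ∎

To treat both models together, let $R_J'=R_J$ in the GS model and $R_J'=R_J-R_S$ in the CS model.

**Proposition 2 (Outer bounds).** *Let $\mathcal P\subseteq\mathcal K\times\mathcal L$ be finite, and suppose that $\mathcal P$ consists of one pair or that (C2) holds. For $(k,l)\in\mathcal P$, let $\alpha_{kl},\beta_{kl},\gamma_{kl}\ge0$, and let $\alpha,\beta,\gamma$ be their respective sums over $\mathcal P$. Put $\omega_{kl}=\alpha_{kl}+\beta_{kl}+\gamma_{kl}$ and*

$$\Theta(Q)=\sum_{(k,l)\in\mathcal P}\big[\alpha_{kl}f(B_l,Q)+\gamma_{kl}f(C_0,Q)-\omega_{kl}f(A_k,Q)\big].$$

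*Suppose that $Q\succeq0$ satisfies*

$$M:=-2\nabla\Theta(Q)\succeq0,\qquad MQ=0. \tag{9}$$

*Then every achievable tuple, in either model, satisfies*

$$\alpha R_S-\beta R_J'-\gamma R_L\le\Theta(Q). \tag{10}$$

*Proof.* See Appendix B. Lemma 3 gives the order-reversing gradient, and Lemma 4 constructs the affine comparison function. Condition (9) then controls the remaining terms. ∎

The function $\Theta$ need not be concave, and (9) is only a first-order condition. It nevertheless certifies a bound on all codes.

### B. Capacity Regions

**Theorem 1 (Capacity regions).** *Suppose that (C1) or (C2) holds. Then $\mathcal R_{\rm G}$ is the set of $(R_S,R_J,R_L)\in\mathbb R_+^3$ such that, for some $m\times m$ matrix $Q\succeq0$,*

$$R_S\le\min_{k,l}\frac12\log\frac{\det(I+B_lQ)}{\det(I+A_kQ)}, \tag{11}$$

$$R_J\ge\max_k\frac12\log\det(I+A_kQ), \tag{12}$$

$$R_L\ge\max_k\frac12\log\frac{\det(I+A_kQ)}{\det(I+C_0Q)}. \tag{13}$$

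*The region $\mathcal R_{\rm C}$ is obtained by replacing (12) with*

$$R_J\ge\min_l\frac12\log\det(I+B_lQ). \tag{14}$$

*Both regions are unchanged if the codes must also be deterministic and satisfy (8).*

*Proof.* See Appendix C. Achievability is Proposition 1. For the converse, we choose $Q$ to maximize the smallest slack in the rate constraints and apply Proposition 2 at that point. ∎

One Gaussian coding layer is thus optimal, without time sharing. Under (C1), this holds even when Eve is better than the decoder in some directions. Condition (C2) covers, for example, every compact set of decoder states when Eve has no side information.

**Corollary 1 (Scalar identifiers).** *Let $X\sim\mathcal N(0,\sigma^2)$ and $\tilde X=hX+N$, where $N$ is an independent standard Gaussian vector and $\nu=h^\top h>0$. Put*

$$v_Y=\frac{\sigma^2}{1+\sigma^2\min_kH_k^\top H_k},\qquad v_Z=\frac{\sigma^2}{1+\sigma^2\max_l\tilde H_l^\top\tilde H_l}.$$

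*Then $\mathcal R_{\rm G}$ consists of the nonnegative tuples such that, for some $\lambda\in[0,\nu)$,*

$$R_S\le\frac12\log\frac{1+\lambda v_Z}{1+\lambda v_Y},\qquad R_J\ge\frac12\log\frac{1+\lambda v_Y}{1-\lambda/\nu},\qquad R_L\ge\frac12\log(1+\lambda v_Y).$$

*For $\mathcal R_{\rm C}$, replace $v_Y$ by $v_Z$ in the storage constraint. For $\tilde X=X$, the same statements hold with $\nu=\infty$.*

*Proof.* We have $C_0=I$, and every $A_k$ and $B_l$ has the form $I+vhh^\top$, where $v$ is the conditional variance of $X$. So (C1) holds. With $\lambda=h^\top Q(I+Q)^{-1}h\in[0,\nu)$,

$$\det\big(I+(I+vhh^\top)Q\big)=(1+\lambda v)\det(I+Q).$$

Moreover, $1-\lambda/\nu=h^\top(I+Q)^{-1}h/\nu\ge1/\det(I+Q)$. Equality holds for nonnegative multiples of $hh^\top$, and these realize every $\lambda\in[0,\nu)$. Now apply Theorem 1. If $\tilde X=X$, then $C_0=0$ and we take $\lambda=Q$. ∎

Setting $\nu=\infty$ and $\lambda=(1-\alpha)/(\alpha\sigma^2)$, for $0<\alpha\le1$, gives [1, Th. 1]. The single-state scalar case was treated in [6], where the leakage includes the additional constant $I(X;Z)$.

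### C. Examples

In [1, Th. 1], the compound region equals the intersection of the single-state regions. This is no longer true in higher dimensions.

**Example 1 (No saddle point).** Let $\tilde X=X\sim\mathcal N(0,I_d)$ with $d\ge2$, and let Eve have no side information. Fix $c\in(0,1)$. In state $k\in\{1,\dots,d\}$, let $H_k=\sqrt{1/c-1}\,e_k^\top$, where $e_k$ is the $k$th unit vector. Then $A_k=I-(1-c)e_ke_k^\top$ and $B=I$, so (C2) holds.

Fix $q>0$ and consider the GS model at the key rate $R_S=\frac12\log\frac{1+q}{1+cq}$, with no privacy constraint. If $k$ is known, the choice $Q=qe_ke_k^\top$ shows that storage rate $\frac12\log(1+cq)$ suffices. If $k$ is unknown, the least storage rate is

$$\frac12\log(1+cq)+\frac{d-1}2\log(1+q), \tag{15}$$

which is more than $d$ times as large.

Indeed, $Q=qI$ achieves (15). For the converse, define $\alpha\in(0,1)$ by

$$\frac{\alpha}{1+q}=\frac1d\left(\frac c{1+cq}+\frac{d-1}{1+q}\right),$$

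and give each state the weights $(\alpha/d,(1-\alpha)/d,0)$. Since $2\nabla_Qf(C,Q)=C(I+QC)^{-1}$, condition (9) holds at $Q=qI$ with $M=0$. Inequality (10) then says that $R_J$ is at least (15).

The condition for a nontrivial region in [1, Th. 1] compares each decoder state with each state of Eve. Its direct vector analogue is $A_k\preceq B_l$ for all $k,l$. The next result shows that this cannot replace (C2).

**Theorem 2 (Pairwise ordering is not sufficient).** *There is a system with $\tilde X=X\in\mathbb R^4$, $|\mathcal K|=|\mathcal L|=4$, and $A_k\prec B_l$ for all $k,l$, in which $\mathcal R_{\rm G}$ contains a tuple outside the closed convex hull of $\bigcup_{Q\succeq0}\mathcal A_{\rm G}(U_Q)$. The same holds in the CS model.*

*Proof.* See Appendix D. A binary test channel driven by a quadratic form in $X$ gives more key per unit of storage than every Gaussian test channel. ∎

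## IV. Concluding Remarks and Future Directions

We determined the GS and CS capacity regions for vector Gaussian identifiers with noisy enrollment when the uncertainty sets have worst states or admit an intermediate channel. This settles the noisy-enrollment question of [1] for scalar identifiers, and the vector question for known channels and for these two compound classes.

We have not determined the regions for arbitrary vector uncertainty sets. By Theorem 2, the Gaussian formula does not extend to them, even under pairwise ordering. We have also not addressed the gap between the discrete bounds of [1].

## Appendix A: Proof of Proposition 1

Write $I_O=I(U;O)$, $I_Y=\min_kI_{Y_k}$, and $I_Z=\max_lI_{Z_l}$. Then $r_X=I_{\tilde X}-I_X$, $r_Y=I_{\tilde X}-I_Y$, and $r_Z=I_{\tilde X}-I_Z$. A constant encoder achieves every tuple with $R_S=0$, so assume $I_Y>I_Z$ and fix $0<\delta<(I_Y-I_Z)/7$. Call a sequence *negligible* if it decays exponentially in $n$. We first treat the GS model.

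**Preliminaries.** Choose $n^{-2}$-nets $\mathcal K_n\subseteq\mathcal K$ and $\mathcal L_n\subseteq\mathcal L$ of the channel matrices, with sizes polynomial in $n$. Take the outputs for these states to be conditionally independent given $X$. Let $O$ range over these outputs, $X$, and $\tilde X$, and put

$$\imath_O(u^n,o^n)=\sum_{i=1}^n\log\frac{p(u_i|o_i)}{p(u_i)}.$$

For binary $U$, the summands are bounded in absolute value by $\log3$. For Gaussian $U$, canonical coordinates show that a centered summand has the law of $\frac12\sum_{j\le m}\rho_j(\xi_j^2-\xi_j'^2)$, with $0\le\rho_j<1$ and independent standard normal $\xi_j,\xi_j'$. In both cases the Chernoff bound is uniform in $O$. Hence, under the i.i.d. law, the event

$$\mathcal T=\{|\imath_O-nI_O|\le n\delta\text{ for all }O\}$$

fails with probability at most some negligible $\epsilon_n$.

Let $\mathcal G$ be the set of $(u^n,\tilde x^n)$ given which $\mathcal T$ fails with probability at most $\sqrt{\epsilon_n}$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le\sqrt{\epsilon_n}$. For large $n$, we have $|\imath_{\tilde X}-nI_{\tilde X}|\le n\delta$ on $\mathcal G$.

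**Random codebook.** Draw $\Omega=\lceil e^{n(I_{\tilde X}+2\delta)}\rceil$ independent codewords $u^n(w)$ from $P_U^n$. Independently, draw uniformly random maps $j$ and $s$ from $\{0,\dots,\Omega\}$ to sets of sizes

$$|\mathcal J|=\lceil e^{n(I_{\tilde X}-I_Y+4\delta)}\rceil,\qquad|\mathcal S|=\lceil e^{n(I_Y-I_Z-7\delta)}\rceil.$$

**Encoding.** Let $W$ be the first $w\ge1$ with $(u^n(w),\tilde X^n)\in\mathcal G$, and let $W=0$ if there is none. Set $J=j(W)$ and $S=s(W)$.

Outside a set of probability at most $2\sqrt{\epsilon_n}$, the sequence $\tilde x^n$ satisfies $\mathbb P(\mathcal G|\tilde x^n)\ge1/2$. Each codeword then succeeds with probability at least $\frac12e^{-n(I_{\tilde X}+\delta)}$. Thus $\mathbb P\{W=0\}$ is negligible. By the definition of $\mathcal G$ and the Markov chain, $u^n(W)$ and the actual observations satisfy $\mathcal T$ except with negligible probability.

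**Decoding.** Given $y^n$, list all $w$ such that $\imath_{Y_k}(u^n(w),y^n)\ge n(I_Y-\delta)$ for some $k\in\mathcal K_n$. If exactly one listed index $\hat W$ satisfies $j(\hat W)=J$, output $s(\hat W)$. Otherwise output a fixed key.

*Analysis of error probability.* For each $y^n$, the expected list size is at most $|\mathcal K_n|\Omega e^{-n(I_Y-\delta)}$, by Markov's inequality. The observation is independent of the codebook, and $j$ is independent of the codebook and the sources. So a wrong listed index shares the bin of $W$ with probability at most $2|\mathcal K_n|e^{-n\delta}$. Hence $W$ is recovered except with negligible probability, uniformly over $\mathcal K_n$.

*Analyses of uniformity and secrecy leakage.* For a fixed codebook and $w\ge1$,

$$\mathbb P\{W=w|o^n\}\le e^{-n(I_{\tilde X}-\delta)}\,\mathbb E\big[e^{\imath_{\tilde X}(u^n(w),\tilde X^n)}\big|o^n\big]=e^{-n(I_{\tilde X}-\delta)+\imath_O(u^n(w),o^n)}.$$

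Therefore, except with negligible probability,

$$P_{W|O^n}(W|O^n)\le e^{-n(I_{\tilde X}-I_O-2\delta)}. \tag{16}$$

We use the leftover hash lemma (see [19]) in the following form. If $P_{W|O}(W|O)\le e^{-\tau}$ except with probability $\epsilon$, then a uniformly random map $\phi$ into a set of size $b$ satisfies

$$\mathbb E\,\mathrm{TV}(P_{\phi(W)O},P_{\rm unif}\times P_O)\le\epsilon+\tfrac12\sqrt{be^{-\tau}}.$$

Indeed, after the exceptional mass is removed, the conditional mass of each cell has variance at most $e^{-\tau}/b$.

Since $|\mathcal S||\mathcal J|\le4e^{n(I_{\tilde X}-I_Z-3\delta)}$, the expectation of

$$\theta_l=\mathrm{TV}(P_{SJZ_l^n},P_{\rm unif}\times P_{Z_l^n})$$

is negligible, uniformly over $\mathcal L_n$. The nets have polynomial size. We can therefore fix a codebook and maps for which all decoding errors on $\mathcal K_n$, all $\theta_l$ on $\mathcal L_n$, and the failure probability of (16) for $O=X$ are negligible.

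Moving a channel matrix by at most $n^{-2}$ changes the joint law of $\tilde X^n$ and the channel output by $O(n^{-3})$ in relative entropy, and so by $O(n^{-3/2})$ in total variation. Hence the error probability and $\theta_l$ are $O(n^{-3/2})$ uniformly over all states.

Couple $(S,J)$ with a uniform pair, independent of $Z_l^n$, that differs from it with probability $\theta_l$. With $H_b$ the binary entropy function, Fano's inequality gives

$$\log|\mathcal S|-H(S|J,Z_l^n)\le\log(|\mathcal S||\mathcal J|)-H(S,J|Z_l^n)\le\theta_l\log(|\mathcal S||\mathcal J|)+H_b(\theta_l)\to0.$$

*Analysis of privacy leakage.* The Markov chain $W-X^n-Y_k^n$ and Fano's inequality give $H(W|J,X^n)\le H(W|J,Y_k^n)=o(n)$. By (16), $H(W|X^n)\ge n(I_{\tilde X}-I_X-2\delta)-o(n)$. Thus

$$I(X^n;J|Z_l^n)\le I(X^n;J)\le\log|\mathcal J|-H(W|X^n)+H(W|J,X^n)\le n(I_X-I_Y+6\delta)+o(n).$$

Since $\delta$ is arbitrarily small, the GS claim follows.

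**CS model.** Following [2], append $S'+S\bmod|\mathcal S|$ to the helper data, where $S'$ is the chosen key. This raises the storage rate from $r_Y$ to $r_Z$. The appended symbol is independent of $(X^n,J,Z_l^n)$, so the privacy leakage is unchanged. Eve's information about $S'$ is at most $\log|\mathcal S|-H(S|J,Z_l^n)$, which tends to zero uniformly in $l$. ∎

## Appendix B: Proof of Proposition 2

### A. Information as a Function of the Conditional Covariance

Fix $n$, and let $U$ be a finite-valued variable jointly distributed with $\tilde X^n$. Call $O^n$ *side information of type $C$* if the pairs $(\tilde X_i,O_i)$ are i.i.d. and jointly Gaussian, $\operatorname{Cov}(\tilde X|O)=C$, and $U-\tilde X^n-O^n$. Every $C\in[0,\Sigma]$ is a type, since we may write

$$\tilde X_i=(\Sigma-C)^{1/2}O_i+C^{1/2}\xi_i \tag{17}$$

with independent standard Gaussian vectors $O_i$ and $\xi_i$. Define

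$$g_U(C)=\frac1nI(U;\tilde X^n|O^n),\qquad E_U(C)=\frac1n\sum_{i=1}^n\mathbb E\operatorname{Cov}(\tilde X_i|U,O^n).$$

These depend on the side information only through $C$. Indeed, the conditional means $\mathbb E[\tilde X_i|O_i]$ are sufficient for $(U,\tilde X^n)$, and their joint law with $\tilde X^n$ is determined by $C$. Note that

$$I(U;O^n)=I(U;\tilde X^n)-ng_U(C). \tag{18}$$

If $V$ is a function of $U$, then $E_U(C)\preceq E_V(C)\preceq C$.

**Lemma 1.** *The function $g_U$ is continuous on $[0,\Sigma]$, and $g_U(0)=0$. On $0\prec C\prec\Sigma$ it is continuously differentiable, with*

$$\mathrm dg_U=\tfrac12\langle E_U(C)-C,\ \mathrm d(C^{-1})\rangle. \tag{19}$$

*Proof.* Let $\pi_u(\tilde x^n)=\mathbb P\{U=u|\tilde x^n\}$, and substitute (17) into $\pi_u$. The resulting random variable is continuous in $C$ in $L^1$. This is clear for bounded continuous $\pi_u$. It follows in general by $L^1$ approximation, because the law of the argument does not depend on $C$. Conditioning on $O^n$ preserves this continuity, so $ng_U(C)=H(U|O^n)-H(U|\tilde X^n)$ is continuous. It vanishes at $C=0$.

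For the derivative, we use the real-valued form of the gradient formula [13], [14]. For an input $\xi$ with finite moments and independent standard Gaussian noise $N$, it states that $\nabla_HI(\xi;H\xi+N)=HE$, where the MMSE matrix $E$ is itself differentiable in $H$. Equivalently, $\mathrm dI=\frac12\langle E,\mathrm d(H^\top H)\rangle$.

Take $O_i=(C^{-1}-\Sigma^{-1})^{1/2}\tilde X_i+N_i$, which has type $C$. Then

$$ng_U(C)=I(U;\tilde X^n)-I(\tilde X^n;O^n)+I(\tilde X^n;O^n|U).$$

Apply the formula to the law of $\tilde X^n$ and to its conditional laws given $U=u$, all of which have finite moments. This gives (19). ∎

**Lemma 2.** *For a code satisfying (2)–(6), put $U=(S,J)$, $V=J$, and $\Delta_{kl}=g_V(A_k)-g_V(B_l)$. Then, for all $k,l$,*

$$\begin{aligned}R_S-\eta&\le g_U(B_l)-g_U(A_k)+\Delta_{kl},\\ R_J'+\eta&\ge g_U(A_k),\\ R_L+\eta&\ge g_U(A_k)-g_U(C_0)-\Delta_{kl},\end{aligned} \tag{20}$$

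*where $\eta\to0$ as $n\to\infty$ and $\delta\to0$.*

*Proof.* In both models, $U-\tilde X^n-X^n-(Y_k^n,Z_l^n)$. By Fano's inequality,

$$H(S|J,Y_k^n)\le n\eta':=\log2+\delta\log|\mathcal S|.$$

Also $H(S)\le\log|\mathcal J|+nI(\tilde X;Y_k)+n\eta'$. Together with (3) and (4), this shows that $\log|\mathcal S|=O(n)$ uniformly for $\delta\le1/2$. Hence $\eta'\to0$.

*Secret-key rate.* By (3) and (5),

$$\begin{aligned}n(R_S-3\delta-\eta')&\le H(S|J,Z_l^n)-H(S|J,Y_k^n)\\&=[I(U;Y_k^n)-I(U;Z_l^n)]-[I(V;Y_k^n)-I(V;Z_l^n)].\end{aligned}$$

Applying (18) to $U$ and $V$ gives the first bound.

*Storage rate.* We have

$$\log|\mathcal J|\ge H(J|Y_k^n)\ge H(U|Y_k^n)-n\eta'=ng_U(A_k)+H(U|\tilde X^n)-n\eta'.$$

The term $H(U|\tilde X^n)$ is nonnegative, and in the CS model it is at least $\log|\mathcal S|\ge n(R_S-\delta)$. This gives the second bound.

*Privacy-leakage rate.* By the Markov chain,

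$$\begin{aligned}I(X^n;J|Z_l^n)&=I(X^n;J|Y_k^n)+I(J;Y_k^n)-I(J;Z_l^n)\\&\ge I(X^n;U|Y_k^n)-n\eta'-n\Delta_{kl}.\end{aligned}$$

Finally, $I(X^n;U|Y_k^n)=I(U;X^n)-I(U;Y_k^n)=n[g_U(A_k)-g_U(C_0)]$. ∎

### B. An Order-Reversing Gradient

Fix $Q\succeq0$ and change variables to

$$D=\Phi(C):=C(I+QC)^{-1}=2\nabla_Qf(C,Q).$$

Put $\bar D=\Phi(\Sigma)$. For $C\succ0$ we have $D^{-1}=C^{-1}+Q$. Thus $\Phi$ preserves order and maps $\{0\prec C\prec\Sigma\}$ smoothly onto the convex set $\mathcal D=\{0\prec D\prec\bar D\}$. On $[0,\Sigma]$ it is continuous, with inverse $C=D(I-QD)^{-1}$. It is therefore an order-preserving homeomorphism from $[0,\Sigma]$ onto $[0,\bar D]$.

With $C=\Phi^{-1}(D)$, define

$$\hat g_U(D)=g_U(C),\qquad\psi(D)=g_U(C)-f(C,Q).$$

Both functions are continuous on $[0,\bar D]$, and $\psi(0)=0$.

**Lemma 3.** *The following hold on $\mathcal D$.*

1. *If $V$ is a function of $U$, then $\nabla\hat g_U\succeq\nabla\hat g_V\succeq0$.*
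2. *If $M$ is symmetric and $MQ=0$, then $\langle\nabla\psi,M\rangle=\langle\nabla\hat g_U,M\rangle$.*
3. *If $D'\preceq D$, then $\nabla\psi(D')\succeq\nabla\psi(D)$.*

*Proof.* Let $P=D^{-1}=C^{-1}+Q$, so that $\mathrm d(C^{-1})=\mathrm dP=-P(\mathrm dD)P$. By (19),

$$2\nabla\hat g_U(D)=P\,(C-E_U(C))\,P.$$

Part 1 follows from $E_U\preceq E_V\preceq C$.

Next, $2f(C,Q)=\log\det P-\log\det C^{-1}$, so $2\,\mathrm df=\langle D-C,\mathrm dP\rangle$. Hence

$$2\nabla\psi(D)=P-PE_U(C)P. \tag{21}$$

It follows that $2\nabla\hat g_U-2\nabla\psi=PCP-P=Q+QCQ$, which proves part 2.

For part 3, let $P'=(D')^{-1}\succeq P$ and $C'=\Phi^{-1}(D')$. Let $O^n$ have type $C$, and add the observations

$$O_i'=(P'-P)^{1/2}\tilde X_i+N_i'$$

with fresh standard Gaussian noise. Since $(C')^{-1}=C^{-1}+P'-P$, the two observations together have type $C'$.

Put $\hat X_i=\mathbb E[\tilde X_i|U,O^n]$, and consider the estimator

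$$\hat X_i'=(P')^{-1}\big(P\hat X_i+(P'-P)^{1/2}O_i'\big).$$

Its error satisfies

$$P'(\tilde X_i-\hat X_i')=P(\tilde X_i-\hat X_i)-(P'-P)^{1/2}N_i',$$

and the two terms on the right are independent. The error matrix of any estimator dominates the MMSE matrix. Averaging over $i$ gives

$$P'E_U(C')P'\preceq PE_U(C)P+P'-P.$$

By (21), this is part 3. ∎

**Lemma 4 (Affine comparison).** *For matrices $p,q\in\mathcal D$, not necessarily comparable, define*

$$G=\int_0^1\nabla\psi((1-t)q+tp)\,\mathrm dt,\qquad L(c)=\psi(q)+\langle G,c-q\rangle.$$

*Then, for $c\in\mathcal D$:*

1. *$\psi(c)=L(c)$ if $c=p$ or $c=q$;*
2. *$\psi(c)\ge L(c)$ if $q\preceq c\preceq p$;*
3. *$\psi(c)\le L(c)$ if $c$ lies above both $p$ and $q$, or below both.*

*Proof.* Integrating along the segment from $q$ to $c$ gives

$$\psi(c)-L(c)=\int_0^1\big\langle\nabla\psi((1-t)q+tc)-\nabla\psi((1-t)q+tp),\ c-q\big\rangle\,\mathrm dt.$$

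The integrand vanishes if $c=p$ or $c=q$. By Lemma 3, the difference of gradients is positive semidefinite when $c\preceq p$ and negative semidefinite when $c\succeq p$. Pairing it with the semidefinite matrix $c-q$ gives the stated signs. ∎

### C. Proof of the Outer Bound

Take $Q$ and $M$ from (9), and $U$ and $V$ from Lemma 2. Put

$$a_k=\Phi(A_k),\qquad b_l=\Phi(B_l),\qquad x=\Phi(C_0),\qquad o=\Phi(0)=0.$$

Then $o\preceq x\preceq a_k$ and $x\preceq b_l$. Under (C2), we also have $a_k\preceq w\preceq b_l$ for $w=\Phi(C_*)$. Since $2\nabla_Qf=\Phi$,

$$M=\sum_{\mathcal P}\big[\omega_{kl}a_k-\alpha_{kl}b_l-\beta_{kl}o-\gamma_{kl}x\big]. \tag{22}$$

Taking the weighted sum of (20) and using $\psi(o)=0$ gives

$$\alpha R_S-\beta R_J'-\gamma R_L\le\Theta(Q)+T_1+T_2+(\alpha+\beta+\gamma)\eta, \tag{23}$$

where

$$\begin{aligned}T_1&=\sum_{\mathcal P}\big[\alpha_{kl}\psi(b_l)+\beta_{kl}\psi(o)+\gamma_{kl}\psi(x)-\omega_{kl}\psi(a_k)\big],\\ T_2&=\sum_{\mathcal P}(\alpha_{kl}+\gamma_{kl})\big[\hat g_V(a_k)-\hat g_V(b_l)\big].\end{aligned}$$

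We show that $T_1+T_2\le0$. The argument uses only the order relations above, identity (22), $M\succeq0$, and $MQ=0$.

These properties are preserved if each point $c\in\{a_k,b_l,x,o,w\}$ is replaced by $(1-\epsilon)c+\epsilon\bar D/2$ and $M$ is replaced by $(1-\epsilon)M$, because the coefficients in (22) sum to zero. For $0<\epsilon<1$, the new points lie in $\mathcal D$. By the continuity of $\psi$ and $\hat g_V$ for the fixed code, we may therefore assume that all the points lie in $\mathcal D$.

*Case 1: (C2) holds.* Apply Lemma 4 with $q=x$ and $p=w$. It gives $\psi\ge L$ at every $a_k$, and $\psi\le L$ at $o$, $x$, and every $b_l$. Since $L$ is affine, (22) yields $T_1\le-\langle G,M\rangle$. Parts 1 and 2 of Lemma 3 give $\langle G,M\rangle\ge0$, so $T_1\le0$. Also $T_2\le0$, because $\nabla\hat g_V\succeq0$ and $a_k\preceq b_l$.

*Case 2: $\mathcal P$ consists of one pair.* Drop the indices and apply Lemma 4 with $q=b$ and $p=a$. It gives $\psi=L$ at $a$ and $b$, and $\psi\le L$ at $o$ and $x$. Again $T_1\le-\langle G,M\rangle$.

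Now $T_2$ may be positive. By (22), however,

$$M-(\alpha+\gamma)(a-b)=\beta(a-o)+\gamma(b-x)\succeq0. \tag{24}$$

With $D_t=(1-t)b+ta$, we obtain

$$\begin{aligned}T_2&=\int_0^1\langle\nabla\hat g_V(D_t),(\alpha+\gamma)(a-b)\rangle\,\mathrm dt\\&\overset{\rm(a)}\le\int_0^1\langle\nabla\hat g_V(D_t),M\rangle\,\mathrm dt\\&\overset{\rm(b)}\le\int_0^1\langle\nabla\hat g_U(D_t),M\rangle\,\mathrm dt\overset{\rm(c)}=\langle G,M\rangle,\end{aligned}$$

where (a) uses (24) and $\nabla\hat g_V\succeq0$, (b) uses part 1 of Lemma 3 and $M\succeq0$, and (c) uses part 2 of Lemma 3.

Thus $T_1+T_2\le0$ in both cases. Letting $\eta\to0$ in (23) proves (10). ∎

## Appendix C: Proof of Theorem 1

### A. Achievability Proof

Apply Proposition 1 with $U=U_Q$ and evaluate the rates by (7). This also gives deterministic codes that satisfy (8).

### B. Converse Proof

Fix an achievable tuple. Under (C1), let $\mathcal P=\{(k^*,l^*)\}$. Under (C2), let $\mathcal P$ be any nonempty finite set of pairs. Let $s_i(Q)$ run over the functions

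$$f(B_l,Q)-f(A_k,Q)-R_S,\qquad R_J'-f(A_k,Q),\qquad R_L-f(A_k,Q)+f(C_0,Q)$$

for $(k,l)\in\mathcal P$, and put $s=\min_is_i$. Since $A_k\succ0$, we have $s(Q)\to-\infty$ as $\|Q\|\to\infty$ with $Q\succeq0$. Hence $s$ has a maximizer $Q^*$ on this cone. We claim that $s(Q^*)\ge0$.

Call $i$ active if $s_i(Q^*)=s(Q^*)$. For every $Q\succeq0$,

$$\min_{i\text{ active}}\langle\nabla s_i(Q^*),Q-Q^*\rangle\le0,$$

since otherwise a small step toward $Q$ would increase $s$. Apply the minimax theorem for bilinear functions to the probability vectors on the active indices and the compact convex set $\{Q\succeq0:\|Q-Q^*\|\le1\}$. It gives a probability vector $(\mu_i)$ such that $M=-2\sum_i\mu_i\nabla s_i(Q^*)$ satisfies $\langle M,Q-Q^*\rangle\ge0$ on that set.

Taking $Q=Q^*+\epsilon vv^\top$ shows that $M\succeq0$. Taking $Q=(1-\epsilon)Q^*$ shows that $\langle M,Q^*\rangle\le0$, and hence $MQ^*=0$.

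Name the weights of the three kinds of function $\alpha_{kl}$, $\beta_{kl}$, and $\gamma_{kl}$, with weight zero for inactive indices. Then

$$\sum_i\mu_is_i(Q)=\Theta(Q)-\alpha R_S+\beta R_J'+\gamma R_L,$$

and (9) holds at $Q^*$. Proposition 2 gives $s(Q^*)=\sum_i\mu_is_i(Q^*)\ge0$, as claimed.

Under (C1), $Q^*$ satisfies the constraints for every pair $(k,l)$, because $f(C,Q)$ is nondecreasing in $C$. Under (C2), the matrices $Q\succeq0$ satisfying the three constraints for one pair form a compact set. We have shown that every finite family of these sets has a common point, so the whole family does. In both cases, some $Q$ satisfies (11)–(13) with $R_J'$ in place of $R_J$. This proves the GS converse.

For the CS model, replace $Q$ by $\theta Q$ with $\theta\in[0,1]$. The right side of (11) is continuous in $\theta$ and vanishes at $\theta=0$, so we may choose $\theta$ to make it equal to $R_S$. The right sides of (12) and (13) are nondecreasing in $\theta$, because

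$$\frac{\mathrm d}{\mathrm d\theta}f(C,\theta Q)=\tfrac12\langle Q,C(I+\theta QC)^{-1}\rangle$$

is nonnegative and nondecreasing in $C$, and $C_0\preceq A_k$. Thus (13) still holds, and

$$R_J=R_S+R_J'\ge R_S+\max_kf(A_k,\theta Q)=\min_lf(B_l,\theta Q).$$

This is (14). ∎

## Appendix D: Proof of Theorem 2

**The system.** Let $\tilde X=X\sim\mathcal N(0,I_4)$ and $\tau=10^{-4}$. Let $h_1,\dots,h_4$ be the orthonormal vectors

$$\tfrac12(1,1,1,1)^\top,\quad\tfrac12(1,-1,1,-1)^\top,\quad\tfrac12(1,1,-1,-1)^\top,\quad\tfrac12(1,-1,-1,1)^\top,$$

and put $A_k=\tau(I+30h_kh_k^\top)$. Let $B_1,\dots,B_4$ be $\tau$ times the diagonal matrices with diagonals

$$(10^4,11,100,100),\quad(11,10^4,100,100),\quad(100,100,10^4,11),\quad(100,100,11,10^4).$$

Each of these eight matrices $C$ satisfies $0\prec C\preceq I$, so it is realized in (1) by the channel matrix $(C^{-1}-I)^{1/2}$. We have $A_k\prec B_l$ for all $k,l$, because

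$$30\,h_k^\top(B_l/\tau-I)^{-1}h_k=\frac{30}4\left(\frac1{9999}+\frac1{10}+\frac2{99}\right)<1.$$

The averages over the states are $\bar A=\frac{34}4\tau I$ and $\bar B=\kappa\bar A$, where $\kappa=10211/34<300.33$.

**Gaussian test channels.** Fix $Q\succeq0$. Integrating the derivative of $t\mapsto f(tC,Q)$ gives $f(C,Q)=\langle C,\Psi(C)\rangle$, where

$$\Psi(C)=\frac12\int_0^1Q^{1/2}\big(I+tQ^{1/2}CQ^{1/2}\big)^{-1}Q^{1/2}\,\mathrm dt.$$

The map $\Psi$ reverses order, and $A_k\preceq\bar B$. Therefore

$$r_Y\ge\frac14\sum_k\langle A_k,\Psi(A_k)\rangle\ge\langle\bar A,\Psi(\bar B)\rangle=\frac{f(\bar B,Q)}\kappa\ge\frac{r_Z}\kappa,$$

where the last step uses the concavity of $\log\det$. Hence the Gaussian regions and their closed convex hulls satisfy

$$R_S\le(\kappa-1)R_J\quad\text{(GS)},\qquad R_S\le(1-1/\kappa)R_J\quad\text{(CS)}. \tag{25}$$

**A binary test channel.** We use a second-degree perturbation, in the spirit of the Hermite perturbations of Abbe and Zheng [20]. Let $F$ be the permutation matrix that exchanges coordinates $1,2$ and coordinates $3,4$, and put $\zeta=X^\top FX$.

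For Gaussian side information $O$ with conditional covariance $C$, we have $\mathbb E[\zeta|O]=\hat X^\top F\hat X+\operatorname{tr}(FC)$, where $\hat X=\mathbb E[X|O]\sim\mathcal N(0,I-C)$. Since $F^2=I$,

$$\rho(C):=\mathbb E\operatorname{Var}(\zeta|O)=2\operatorname{tr}(F^2)-2\operatorname{tr}\big([F(I-C)]^2\big)=4\operatorname{tr}C-2\operatorname{tr}(FCFC).$$

Because $Fh_k=\pm h_k$, we get $\operatorname{tr}(FA_kFA_k)=(31^2+3)\tau^2=964\tau^2$. Also $\operatorname{tr}(FB_lFB_l)=2(11\cdot10^4+100^2)\tau^2=240000\tau^2$. Thus, for all $k,l$,

$$\frac{\rho(B_l)}{\rho(A_k)}=\frac{10211-120000\tau}{34-482\tau}=\frac{10199}{33.9518}>300.39>\kappa.$$

Truncations of $\zeta$ converge to $\zeta$ in $L^2$. Hence some bounded function $\varphi$ of $X$ satisfies

$$\min_l\mathbb E\operatorname{Var}(\varphi|Z_l)>\kappa\max_k\mathbb E\operatorname{Var}(\varphi|Y_k).$$

Let $\mathbb P\{U=\pm1|X\}=(1\pm\epsilon\varphi(X))/2$. The expansion $H_b((1+z)/2)=\log2-z^2/2+O(z^4)$ gives

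$$I(U;X|Y_k)=\frac{\epsilon^2}2\,\mathbb E\operatorname{Var}(\varphi|Y_k)+O(\epsilon^4),$$

and likewise for $Z_l$. For small $\epsilon>0$, this test channel is covered by Proposition 1 and has $r_Z>\kappa r_Y$ and $r_X=0$.

The tuples $(r_Z-r_Y,r_Y,r_Y)$ and $(r_Z-r_Y,r_Z,r_Y)$ are therefore achievable in the GS and CS models, respectively. Each violates the corresponding inequality in (25). ∎
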